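\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\gl}{\underline{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\begin{document}
\title[Best exponential rates for random sums]{On the best exponential rate of normal approximation by random sums, with the exact rate for uniform summands}
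\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how close a standardized random sum of centered, non-normal i.i.d.\ variables with finite variance can come to the normal law when the distribution of its independent index, of mean $\mu$, may be chosen freely. For uniform summands the smallest Wasserstein distance has the exact order $\mu^{-1/2}e^{-\gamma_0\mu}$ with $\gamma_0=1.2853\ldots$, and this order is attained by an explicit index. The result extends to summands of Lee-Yang type under further conditions on the characteristic function. For all summands of Lee-Yang type we determine the best exponent up to absolute constants. In general, the error can be made exponentially small if and only if the summands are symmetric, have an exponential moment, satisfy Cram\'er's condition and have negative excess kurtosis. It is never superexponentially small.
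\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $X,X_1,X_2,\dotsc$ be i.i.d.\ with mean zero and variance one, and let the \textit{index} $N$ be a nonnegative integer-valued random variable, independent of the $X_j$, with mean $\mu\in(0,\infty)$. We consider the standardized random sum
\begin{equation}\label{defW}
W=\mu^{-1/2}\sum_{j=1}^N X_j\,.
\end{equation}

The limit theory of such sums, along with related characterization problems, is treated in \cite{GneKo}. D\"obler \cite{Doe12} obtained error bounds for \eqref{defW} by conditioning on $N$. In particular, he bounded the Wasserstein distance to $N(0,1)$ by a constant multiple of
\begin{equation}\label{doebler}
\frac{E|X|^3}{\sqrt\mu}+\frac{\sqrt{\Var(N)}}{\mu}\,,
\end{equation}
and applied this to Poisson and binomial indices. Further bounds can be found in \cite{Doe15,KorDor} and, for the Laplace limit, in \cite{Gaunt}. In these works the index is given, and in \eqref{doebler} its fluctuations count as a second source of error. For a constant index, Edgeworth's expansion shows that, under moment and smoothness assumptions, the error is of the order of a power of $\mu$, determined by the first moment of $X$ that differs from the normal one (see \cite[Chapter XVI]{Fel2}, and \cite{Joh} for a recent non-asymptotic bound). Closest in spirit to what follows is the theorem of Klartag and Sodin \cite{KlaSod} that randomly chosen \textit{weights} improve the Berry-Esseen rate from $n^{-1/2}$ to $n^{-1}$ under a fourth moment condition.

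The two errors in \eqref{doebler} may, however, cancel. With $v:=1-E[X^4]/3$ one has
\[E[W^4]-3=\frac{3}{\mu^2}\bigl(\Var(N)-v\mu\bigr)\,,\]
so that, if $v>0$, a binomial index with success probability $1-v$ reproduces the normal fourth moment. We therefore ask for the smallest distance from $W$ to $N(0,1)$ over \textit{all} indices with mean $\mu$, for a fixed non-normal $X$.

For uniform $X$, where a constant index gives the order $\mu^{-1}$, we show that the smallest Wasserstein distance has the exact order
\[\mu^{-1/2}e^{-\gamma_0\mu}\,,\qquad\gamma_0=1.2853\ldots\]
(Theorem \ref{unif}). Here $\gamma_0=s_0^2/2$, where $s_0$ is the first point at which the characteristic function of $X$ takes a value that it takes again later. The same formula holds for summands of Lee-Yang type whose characteristic function vanishes at infinity and satisfies the condition \eqref{H} below (Theorem \ref{exact}). It does not hold throughout the Lee-Yang class, because the integrality of $N$ is a second obstruction. On that whole class the best exponent equals $\min(s_0^2,v\log(1/v))$ up to absolute constants (Theorem \ref{order}). Thus, for summands of this class which are close to normal, the best exponent is \textit{small}. For arbitrary non-normal $X$, an exponential rate is possible precisely when $X$ is symmetric, has an exponential moment, satisfies Cram\'er's condition and has $v>0$, and no faster rate is ever possible (Theorem \ref{char}).

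Section \ref{setup} contains the two obstructions and a general construction of indices. In Section \ref{apps} we treat general, Lee-Yang and uniform summands in turn.

\section{Abstract approximation results}\label{setup}
We keep the above assumptions and always suppose that $X$ is not normal. Let $\chi$ be its characteristic function, $S_n:=X_1+\dots+X_n$ and $\zeta\sim N(0,1)$. The Kolmogorov distance $d_\K$ and the Wasserstein distance $d_\W$ are the supremum norm and the $L^1$-norm of the difference of two distribution functions. For $\calH\in\{\K,\W\}$ put
\[\delta_\calH:=d_\calH\bigl(\calL(W),N(0,1)\bigr)\,,\qquad\Delta_\calH(\mu):=\inf\{\delta_\calH\,:\,E[N]=\mu\}\,.\]
In order to treat both distances at once, we define the exponents
\[\gl:=\liminf_{\mu\to\infty}\frac{-\log\max(\Delta_\K(\mu),\Delta_\W(\mu))}{\mu}\,,\qquad
\gu:=\limsup_{\mu\to\infty}\frac{-\log\min(\Delta_\K(\mu),\Delta_\W(\mu))}{\mu}\,,\]
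so that $0\leq\gl\leq\gu\leq\infty$. If $G(z):=E[z^N]$, then the characteristic functions of $S_N$ and $\sqrt\mu\zeta$ differ by
\[D(t):=G(\chi(t))-e^{-\mu t^2/2}\,.\]
We first collect some standard inequalities.

\begin{lemma}\label{fourier}
Let $\mu\geq1$.
\begin{enumerate}[{\normalfont(a)}]
\item $|D(t)|\leq|t|\sqrt\mu\,\delta_\W$ and $|D(t)|\leq(4+2|t|\mu^{3/2})\delta_\K+2e^{-\mu^2/2}$ for $t\in\R$.
\item If $\sup_\R|D|\leq\eta\leq1/2$, then $\delta_\K\leq C\eta\log(\mu/\eta)$ with an absolute constant $C$. Moreover, $\delta_\W\leq4\sqrt{\delta_\K}$.
\item $\mu\,\delta_\W^2\leq\|D(t)/t\|_2\,\|(D(t)/t)'\|_2$, the norms being those of $L^2(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $e^{it\sqrt\mu x}$ by parts against $\calL(W)-N(0,1)$, over $\R$ for the first bound and over $(-\mu,\mu]$ for the second. Outside this interval the two laws have total mass at most $2\delta_\K+2e^{-\mu^2/2}$.

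Esseen's inequality \cite[XVI.3]{Fel2} gives $\delta_\K\leq C\int_0^{1/\eta}|D(t)|t^{-1}dt+C\eta$. Using $|D(t)|\leq\mu t^2$ for $t\leq\eta/\mu$, we obtain the first part of (b). By Chebyshev's inequality, $\delta_\W\leq2R\delta_\K+2/R$ for all $R>0$, which gives the second.

Part (c) is the Carlson-Beurling inequality. The difference $H$ of the distribution functions of $S_N$ and $\sqrt\mu\zeta$ has Fourier transform $iD(t)/t$, and
\[\mu\,\delta_\W^2=\|H\|_1^2\leq\frac\pi a\int_\R(a^2+x^2)H(x)^2dx\]
for each $a>0$. Now optimize over $a$ and apply Plancherel's theorem.
\end{proof}

\begin{lemma}\label{seq}
If $0<\gamma<\gu$, then there is a sequence of indices with $\mu\to\infty$ along which $N/\mu\to1$ in probability and
\begin{align}
|D(t)|&\leq(1+|t|)e^{-\gamma\mu}\,,&&t\in\R\,,\label{seq1}\\
P(\pm S_N\geq y)&\leq e^{-y^2/(8\mu)}+e^{-\gamma\mu}\,,&&y\geq2\sqrt\mu\,.\label{seq2}
\end{align}
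\end{lemma}

\begin{proof}
Take $\gamma'\in(\gamma,\gu)$ and a sequence with $\delta:=\min(\delta_\K,\delta_\W)\leq e^{-\gamma'\mu}$. For large $\mu$, Lemma \ref{fourier} (a) gives \eqref{seq1}. The inequality $P(\pm W\geq x)\leq P(\zeta\geq x-1)+\delta$ gives \eqref{seq2}. The variables $N/\mu$ have mean one and hence are tight. Since $\mu\log\chi(t/\sqrt\mu)\to-t^2/2$ and $D(t/\sqrt\mu)\to0$, each of their weak limits $U$ satisfies $E[e^{-t^2U/2}]=e^{-t^2/2}$ for all $t$. Thus $U=1$.
\end{proof}

The first obstruction is that $G(\chi(t))$ depends on $t$ only through $\chi(t)$. For symmetric $X$ let
\[s_0:=\inf\{s\geq0\,:\,\chi(s)=\chi(t)\text{ for some }t>s\}\in[0,\infty]\,.\]

\begin{prop}\label{repeat}
Let $X$ be symmetric. If $0\leq s<t$ and $\chi(s)=\chi(t)$, then there is a $c>0$ such that, for large $\mu$,
\[\Delta_\W(\mu)\geq c\mu^{-1/2}e^{-\mu s^2/2}\quad\text{and}\quad\Delta_\K(\mu)\geq c\mu^{-3/2}e^{-\mu s^2/2}\,.\]
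In particular, $\gu\leq s_0^2/2$.
\end{prop}

\begin{proof}
Every index satisfies $D(t)-D(s)=e^{-\mu s^2/2}-e^{-\mu t^2/2}$. Apply Lemma \ref{fourier} (a).
\end{proof}

For the rest of this section, $X$ is symmetric and has an exponential moment, that is, $E[e^{a|X|}]<\infty$ for some $a>0$. Then
\[\chi(t)=F(-t^2/2)\,,\qquad\text{where}\quad F(u)=E\bigl[\cosh(\sqrt{2u}X)\bigr]\]
is holomorphic near $(-\infty,0]$. Near zero we have $\psi(u):=\log F(u)=u-vu^2/2+\cdots$, with $v=1-E[X^4]/3\leq2/3$. Let $K$ be the local inverse of $\psi$ and $L(w):=K(w)-w$. Then $L(0)=L'(0)=0$, $K''(0)=v$ and, for small $w\leq0$,
\begin{equation}\label{DK}
D(t)=G(e^w)-e^{\mu K(w)}\qquad\text{if}\quad-t^2/2=K(w)\,.
\end{equation}
A perfect index would therefore have the cumulant generating function $\mu K$. We shall work with $v>0$ and with discs or squares centered at $0$ near which $K$ is holomorphic and on which
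\begin{equation}\label{Kcond}
|K''-v|\leq v/10\,.
\end{equation}
On such a set $|L(w)-vw^2/2|\leq v|w|^2/20$. Hence, for real $x,y$,
\begin{equation}\label{Lbounds}
|L(w)|\leq\tfrac{11}{20}v|w|^2\,,\qquad L(x)\geq0\,,\qquad\re L(x+iy)\leq v(x^2-y^2/4)\,.
\end{equation}

We will also use the two-constants theorem \cite[Section 4.3]{Ran} in the following form. If $f$ is holomorphic with $|f|\leq M$ in a disc, and $|f|\leq M\eta$ with $\eta\leq1$ on a segment in this disc, then $|f|\leq M\eta^\kappa$ on any smaller concentric disc, where $\kappa>0$ depends only on the geometry. For a diameter and the disc of half the radius one may take $\kappa=1-\frac4\pi\arctan\frac12>\frac13$.

The second obstruction is that $G(e^w)$ has the period $2\pi i$.

\begin{prop}\label{integer}
If $v>0$ and \eqref{Kcond} holds on $\{|w|\leq20\}$, then
\[\gu\leq6v+900\,v\log(4\pi/v)\,.\]
\end{prop}

\begin{proof}
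Suppose that some $\gamma<\gu$ exceeds the right hand side, and take the sequence from Lemma \ref{seq}. Define
\[f(\omega):=E\bigl[e^{(\omega-v)(N-\mu)}\bigr]\quad(\re\omega<v)\,,\qquad f_0(\omega):=e^{\mu L(\omega-v)}\,,\]
and denote their Taylor coefficients at $0$ by $c_l$ and $c_l^0$. Both functions are bounded by $e^{2v\mu}$ on $\{|\omega|<v\}$. For $w\in[-2v,0]$ we have $-2\leq K(w)\leq0$ by \eqref{Lbounds}, and \eqref{DK} holds by analytic continuation of the identity $F(K(w))=e^w$. Thus \eqref{seq1} gives $|f-f_0|\leq3e^{(2v-\gamma)\mu}$ on $(-v,v)$. By the two-constants theorem and Cauchy's estimates,
\[|c_l-c_l^0|\leq3(2/v)^le^{(2v-\gamma/3)\mu}\,.\]
Cauchy's estimates on $\{|\omega|=2\pi e\}$ and \eqref{Lbounds} also give $|c^0_l|(2\pi)^l\leq e^{200v\mu-l}$.

Let $j$ be the least even integer with $j\geq300v\mu$. Since $c_l=E[e^{-v(N-\mu)}(N-\mu)^l]/l!$, Taylor's inequality for $e^{ix}$, $x\in\R$, shows that
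\[\Bigl|f(2\pi i)-\sum_{l<j}c_l(2\pi i)^l\Bigr|\leq c_j(2\pi)^j\,.\]
Consequently,
\begin{align*}
|f(2\pi i)-f_0(2\pi i)|&\leq\sum_{l\leq j}|c_l-c_l^0|(2\pi)^l+2\sum_{l\geq j}|c_l^0|(2\pi)^l\\
&\leq6(4\pi/v)^je^{(2v-\gamma/3)\mu}+4e^{-100v\mu}\longrightarrow0\,.
\end{align*}
Now $f_0(2\pi i)\to0$ by \eqref{Lbounds}. But $N$ is an integer, so $|f(2\pi i)|=f(0)$, and $f(0)\geq1$ by Jensen's inequality. This is a contradiction.
\end{proof}

Next, we construct an index for which a number of cumulants proportional to $v\mu$ have exactly the desired values.

\begin{prop}\label{construct}
Let $v>0$ and $0<\theta\leq1$, and let \eqref{Kcond} hold on the square $\{|\re w|,|\im w|\leq\theta\}$. There are $0<\epsilon<\rho<1/2$, depending only on $\theta$, such that for every large $\mu$ some index with mean $\mu$ satisfies
\[\bigl|G(e^w)-e^{\mu K(w)}\bigr|\leq e^{\mu w}\bigl(|w|/\rho\bigr)^{\epsilon v\mu}\,,\qquad-\rho\leq w\leq0\,.\]
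\end{prop}

\begin{proof}
Put $h:=\theta/10$ and let $J=\{n_1,\dots,n_2\}$ be the set of integers $n$ with $|n-\mu|\leq2hv\mu$, all of which are positive. For $n\in J$ define the real numbers
\[q_n:=\frac1{2\pi i}\int_{-i\theta}^{i\theta}e^{\mu K(w)-nw}dw\,.\]
For $|x|\leq\theta$ we may instead integrate along the polygonal path $\Gamma_x$ with vertices $-i\theta$, $x-i\theta$, $x+i\theta$, $i\theta$.

We first show that $q_n>0$. By \eqref{Kcond} there is an $x\in[-3h,3h]$ with $\mu K'(x)=n$. Since $L(x)\geq0$,
\[\mu K(x)-nx\geq-|n-\mu||x|\geq-\min\bigl(6h^2v\mu,|n-\mu|\bigr)\,.\]
On the horizontal parts of $\Gamma_x$ the integrand is at most $e^{-10h^2v\mu}$ in modulus, by \eqref{Lbounds}. On the vertical part we have $\re K(x+iy)\leq K(x)-vy^2/4$. By Laplace's method, this part contributes
\[(1+o(1))\bigl(2\pi\mu K''(x)\bigr)^{-1/2}e^{\mu K(x)-nx}\,,\]
uniformly in $n\in J$. Hence, for large $\mu$,
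\begin{equation}\label{qpos}
q_n\geq\mu^{-1}e^{-|n-\mu|}\,,\qquad n\in J\,.
\end{equation}

Now let $\omega$ be complex with $|\omega|\leq h/5$. Summing a geometric progression gives
\[\sum_{n\in J}q_ne^{n\omega}=\frac1{2\pi i}\int_{\Gamma_h}e^{\mu K(w)}\,\frac{e^{n_1(\omega-w)}-e^{(n_2+1)(\omega-w)}}{1-e^{\omega-w}}\,dw\,.\]
In the term containing $n_1$ we move the path to $\Gamma_{-h}$, which produces the residue $e^{\mu K(\omega)}$. By \eqref{Lbounds}, at a point $w=x+iy$ of its path each of the two remaining integrands is bounded by a constant times
\[|e^{\mu\omega}|\exp\Bigl(v\mu\bigl(x^2-\tfrac14y^2-2h|x|+\tfrac25h^2\bigr)\Bigr)\leq|e^{\mu\omega}|\,e^{-3h^2v\mu/5}\,.\]
With $n_0:=\lceil\mu\rceil$ and $r:=h/10$ it follows that, for large $\mu$,
\[f(z):=z^{-n_0}\Bigl(e^{\mu K(\log z)}-\sum_{n\in J}q_nz^n\Bigr)\]
satisfies $|f|\leq\eta:=e^{-h^2v\mu/2}$ on $\{|z-1|\leq r\}$.

Finally, we correct the moments. Put $\rho:=r/2$ and choose $\epsilon>0$ with $\epsilon\log(2e/r)<h^2/2$, so that $\epsilon<\rho$. Let $j:=\lceil\epsilon v\mu\rceil$, let $\Pi$ be the Taylor polynomial of $f$ at $1$ of order $j-1$, and set
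\[G(z):=\sum_{n\in J}q_nz^n+z^{n_0}\Pi(z)\,.\]
For large $\mu$, the coefficients of $\Pi$ in powers of $z$ are at most $\eta(2/r)^j\leq\mu^{-1}e^{-j}$ in modulus, and $n_0,\dots,n_0+j-1\in J$. By \eqref{qpos}, $G$ has nonnegative coefficients. The difference $G(z)-e^{\mu K(\log z)}=z^{n_0}(\Pi-f)(z)$ vanishes at $1$ to order at least $j\geq2$. Hence $G(1)=1$ and $G'(1)=\mu$. For $z=e^w$ with $-\rho\leq w\leq0$, this difference is at most $2\eta e^{\mu w}(|w|/r)^j$ in modulus, which proves the claim.
\end{proof}

\begin{cor}\label{lower}
In the situation of Proposition \ref{construct}, let $\lambda\in(0,\rho]$ be such that $|\chi(t)|>e^{-\lambda}$ implies $\chi(t)>0$ and $K(\log\chi(t))=-t^2/2$. Then
\[\gl\geq\tfrac12\min\bigl(\lambda/2,\ \epsilon v\log(1/v)\bigr)\,.\]
\end{cor}

\begin{proof}
The bound of Proposition \ref{construct} is largest at $w=-\epsilon v$. Thus $|D(t)|\leq v^{\epsilon v\mu}$ whenever $|\chi(t)|>e^{-\lambda}$. For all other $t$ we have $t^2/2\geq1-\chi(t)\geq\lambda/2$ and
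\[|G(\chi(t))|\leq G(e^{-\lambda})\leq e^{\mu K(-\lambda)}+e^{-\mu\lambda}\leq2e^{-\mu\lambda/2}\,,\]
so that $|D(t)|\leq3e^{-\mu\lambda/2}$. Now apply Lemma \ref{fourier} (b).
\end{proof}

\section{Applications}\label{apps}

\subsection{General summands}
Here $X$ is any non-normal random variable with mean zero and variance one. Cram\'er's condition is $\limsup_{t\to\infty}|\chi(t)|<1$. It implies that $\sup_{|t|\geq a}|\chi(t)|<1$ for every $a>0$.

\begin{theorem}\label{char}
We always have $\gu<\infty$. Moreover, the following are equivalent:
\begin{enumerate}[{\normalfont(a)}]
\item $\gl>0$.
\item $\gu>0$.
\item $X$ is symmetric, has an exponential moment, satisfies Cram\'er's condition, and $E[X^4]<3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (c), Corollary \ref{lower} applies with sufficiently small $\theta$ and $\lambda$, which gives (a). Clearly, (a) implies (b). Assume (b), fix $\gamma\in(0,\gu)$, take the sequence from Lemma \ref{seq} and write $V:=N/\mu$. We verify the four properties in (c).

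\textit{Exponential moment.} By the central limit theorem, $p_0:=\inf_{n\geq0}P(S_n\geq0)>0$. By independence,
\begin{equation}\label{split}
p_0\,P(N\geq k)\,P(S_k\geq y)\leq P(S_N\geq y)\,.
\end{equation}
Let $I(x):=\sup_{\lambda\in\R}(\lambda x-\log E[e^{\lambda X}])$. Cram\'er's theorem, which needs no exponential moments \cite[Section 2.2.1]{DZ}, states that $k^{-1}\log P(S_k\geq xk)\to-I(x)$ for $x>0$. We use \eqref{split} and \eqref{seq2} with $k=\lfloor\mu/2\rfloor$ and $y=xk$, and argue likewise for $-X$. This gives
\begin{equation}\label{rate}
I(x)\geq\min(x^2/16,\,2\gamma)\,,\qquad x\in\R\,.
\end{equation}
In particular $I(\pm1)>0$, so $E[e^{\lambda X}]$ is finite for some positive and some negative $\lambda$.

\textit{Symmetry.} Otherwise $X$ has a nonzero cumulant of odd order. Let $r\geq3$ be the least such order. Then $\mu\log\chi(\mu^{-1/2})=-\alpha+i\beta$, where $\alpha\to1/2$ and $|\beta|$ has the exact order $\mu^{1-r/2}$. By bounded convergence,
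\[\beta^{-1}\im D(\mu^{-1/2})=E\bigl[e^{-\alpha V}\beta^{-1}\sin(\beta V)\bigr]\longrightarrow e^{-1/2}\,,\]
contradicting \eqref{seq1}.

\textit{Cram\'er's condition.} For symmetric $X$, Jensen's inequality gives
\begin{equation}\label{double}
2\chi(t)^2\leq1+\chi(2t)\,.
\end{equation}
If Cram\'er's condition failed, we would thus have $\limsup_{t\to\infty}\chi(t)=1$ and $s_0=0$. This is excluded by Proposition \ref{repeat}.

\textit{Fourth moment.} As $X$ is not normal, $L(w)=cw^m+O(w^{m+1})$ for some $m\geq2$ and $c\neq0$. Put $\xi:=V-1$. By \eqref{DK} with $w=-y/\mu$ and by \eqref{seq1}, we have $\mu^{m-1}(E[e^{-y\xi}]-1)\to c(-y)^m$ for each $y\geq0$. Taking second differences, we find
\[\mu^{m-1}E\bigl[e^{-y\xi}(1-e^{-\xi})^2\bigr]\longrightarrow A(y):=c(-1)^m\bigl((y+2)^m-2(y+1)^m+y^m\bigr)\,.\]
Hence $A(y)\geq0$ and, by the Cauchy-Schwarz inequality, $A(y)^2\leq A(0)A(2y)$. Since $A$ is a polynomial of degree $m-2$, letting $y\to\infty$ shows that $m=2$. Therefore $v=2c=A(0)>0$, and (c) is proved.

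Finally, suppose that $\gu=\infty$. Then (c) holds, and \eqref{rate} holds for every $\gamma$. By convex duality, $E[e^{\lambda X}]\leq e^{4\lambda^2}$, so $F$ is entire with $|F(u)|\leq e^{8|u|}$. By a diagonal argument, we may assume \eqref{seq1} and \eqref{seq2} with $\gamma\to\infty$ along the sequence. Fix $x>0$ with $P(X\geq x)>0$, let $\ell$ be a large constant and put $k:=\lceil\ell\mu\rceil$. Since $P(S_k\geq xk)\geq P(X\geq x)^k$, it follows from \eqref{split} and \eqref{seq2} that eventually
\[P(N\geq k)\leq\eta:=e^{-x^2\ell^2\mu/10}\,.\]
Let $\tilde G(z):=E[z^N1_{\{N<k\}}]$ and $R\geq1$. Eventually, the modulus of $\tilde G(F(u))-e^{\mu u}$ is at most $2\eta$ on $[-1,0]$ and at most $e^{C\ell\mu}$ on $\{|u|\leq2R\}$, with $C$ independent of $\ell$. If $\ell$ is large enough, the two-constants theorem bounds it by $e^{-2R\mu}$ on $\{|u|\leq R\}$. On this disc, then, $\mu^{-1}\log|\tilde G(F(u))|\to\re u$. As $R$ is arbitrary,
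\[F(u)=F(u')\quad\text{implies}\quad\re u=\re u'\,.\]
Near a zero of $F'$ there would be a holomorphic map $\sigma$, other than the identity, which fixes this zero and satisfies $F\circ\sigma=F$. The function $\sigma(u)-u$ would be nonconstant and purely imaginary, which is impossible. So $F'$ has no zeros, and Hadamard's theorem gives $F'(u)=e^{au}$ with $a=F''(0)=E[X^4]/3\in(0,1)$. Then $\chi(t)\to1-1/a<0$ as $t\to\infty$, whereas such a limit must equal $P(X=0)$. Hence $\gu<\infty$.
\end{proof}

\subsection{The Lee-Yang case}
We say that $X$ is of \textit{Lee-Yang type} if $\chi(t)=F(-t^2/2)$ with
\begin{equation}\label{LY}
F(u)=e^{bu}\prod_k\Bigl(1+\frac u{a_k}\Bigr)\,,\qquad b\geq0\,,\quad0<a_1\leq a_2\leq\dotsb\,,\quad b+\sum_k\frac1{a_k}=1\,,
\end{equation}
where the product is finite or infinite. It is nonempty because $X$ is not normal. By Newman \cite{New}, \eqref{LY} holds whenever $X$ is symmetric, $E[e^{cX^2}]<\infty$ for some $c>0$, and $\chi$ has only real zeros. After standardization, this class includes the symmetric beta laws, the magnetizations of ferromagnetic Ising models without external field, and sums of independent variables of these kinds.

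From \eqref{LY} we get $v=\sum_ka_k^{-2}>0$ and $1<v^{-1/2}\leq a_1\leq1/v$. With $\tau:=\sqrt{2a_1}$, the function $\chi$ decreases strictly from $1$ to $0$ on $[0,\tau]$. Moreover,
\begin{equation}\label{stau}
s_0\leq\tau\,.
\end{equation}
This is clear if $\chi(t)\geq0$ for some $t>\tau$. Otherwise the product is finite, so $b>0$ and $\chi(t)\to0$, and the negative values taken just to the right of $\tau$ are taken again.

\begin{theorem}[The order of the best exponent]\label{order}
There are absolute constants $c,C>0$ such that every non-normal $X$ of Lee-Yang type satisfies
\[c\min\bigl(s_0^2,\,v\log(1/v)\bigr)\leq\gl\leq\gu\leq C\min\bigl(s_0^2,\,v\log(1/v)\bigr)\,.\]
\end{theorem}

\begin{proof}
We have $\psi''(u)=-\sum_k(a_k+u)^{-2}$. On the disc $|u|\leq v^{-1/2}/100$ we have $|u|\leq a_1/100$, and hence $|\psi''+v|\leq0.021v$ and $|\psi'-1|\leq0.011$. So $\psi$ is injective there and, by Rouch\'e's theorem, its image contains a neighbourhood of the disc of half the radius. Since $K''\circ\psi=-\psi''/(\psi')^3$, we conclude that \eqref{Kcond} holds for $|w|\leq v^{-1/2}/200$.

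Proposition \ref{repeat} gives $\gu\leq s_0^2/2$. If $v\leq4000^{-2}$, Proposition \ref{integer} gives $\gu\leq Cv\log(1/v)$. For $4000^{-2}<v\leq2/3$ the same bound follows from $\gu\leq a_1\leq1/v$, which holds by \eqref{stau}.

For the lower bound we may assume $s_0>0$. By the definition of $s_0$ and by \eqref{LY}, $\chi(t)\leq\chi(s_0)\leq e^{-s_0^2/2}$ for $t\geq s_0$. Thus \eqref{double} yields $|\chi(t)|\leq\exp(-c'\min(1,s_0^2))$ for $|t|\geq s_0$, with an absolute $c'>0$. For $|t|<s_0$ we have $-t^2/2\in(-a_1,0]$, where $\psi$ is real and injective. Hence Corollary \ref{lower} applies with $\theta=1/400$ and $\lambda=\min(\rho,c',c's_0^2)$.
\end{proof}

To reach the bound of Proposition \ref{repeat} exactly, we need a different index. Let $E_1,E_2,\dotsc$ be independent standard exponential variables and $T:=b+\sum_kE_k/a_k$, so that $E[e^{-uT}]=1/F(u)$ for $\re u>-a_1$. Let $f_n$ be the density of the sum of $n$ independent copies of $T$, and put
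\begin{equation}\label{weights}
q_n:=\frac\mu n\,f_n(\mu)\,,\qquad n\geq1\,.
\end{equation}
The pairing of $X$ with $T$ is familiar from van Dantzig's problem \cite{Luk}, and the form of \eqref{weights} is that of Kendall's identity for first passage times \cite{BorBur}.

\begin{theorem}[Exact rate]\label{exact}
Let $X$ be non-normal and of Lee-Yang type, with $\chi(t)\to0$ as $t\to\infty$, and put $\gamma_0:=s_0^2/2$. Assume that there is a $\beta$ with $\gamma_0<\beta<a_1$ such that
\begin{equation}\label{H}
F(u)\notin[-1,1]\quad\text{for all non-real $u$ with }\re u\geq-\beta\,.
\end{equation}
Then there are $c,C>0$, depending on $\calL(X)$, such that for large $\mu$
\[c\mu^{-1/2}e^{-\gamma_0\mu}\leq\Delta_\W(\mu)\leq C\mu^{-1/2}e^{-\gamma_0\mu}\,,\]
and $\Delta_\K(\mu)=e^{-\gamma_0\mu+O(\log\mu)}$. The upper bounds are attained by an index whose probabilities differ from the weights \eqref{weights} by $O(e^{-\beta\mu})$ in total.
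\end{theorem}

\begin{proof}
Since $s_0<\tau$ and $\chi$ vanishes at infinity, $\chi(s_0)=\max_{t\geq\tau}\chi(t)>0$. Proposition \ref{repeat} with $s=s_0$ gives both lower bounds.

As $\chi$ is positive somewhere beyond $\tau$, the product \eqref{LY} has at least two factors. On the half-plane $\re u\geq-\beta$ we therefore have $|F(u)|\geq c(1+|u|^2)$, and $\psi'=F'/F$ is bounded. In particular, the densities $f_n$ are continuous. Laplace inversion and an integration by parts give
\[q_n=\frac1{2\pi i}\int_{\re u=1}e^{\mu u}F(u)^{-n}\psi'(u)\,du\,.\]
On this line $|F|\geq F(1)\geq2$. Hence, for $|z|<2$,
\begin{equation}\label{Qint}
Q(z):=\sum_{n\geq1}q_nz^n=\frac1{2\pi i}\int_{\re u=1}e^{\mu u}\frac{z\psi'(u)}{F(u)-z}\,du\,.
\end{equation}
At a simple solution of $F(u)=z$ the integrand has the residue $e^{\mu u}$.

Fix $\gamma_0<\gamma_1<\gamma_2<\beta$ and put $z_2:=F(-\gamma_2)$. Since $F'>0$ on $(-a_1,\infty)$, the inverse $g$ of $F|_{[-\gamma_2,0]}$ is holomorphic near $[z_2,1]$. By \eqref{H}, for $z\in[z_2,1]$ the only solution of $F(u)=z$ with $\re u\geq-\beta$ is $g(z)$, and for $z\in[-1,z_2]$ there is no solution with $\re u\geq-\gamma_1$. Because $|F(u)|\to\infty$ in these half-planes, both statements persist for $z$ in complex neighbourhoods of the two intervals. Moving the line in \eqref{Qint} to $\re u=-\beta$ and to $\re u=-\gamma_1$, respectively, we obtain
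\begin{equation}\label{Qasy}
Q(z)=\begin{cases}e^{\mu g(z)}+O(e^{-\beta\mu})&\text{near }[z_2,1]\,,\\O(e^{-\gamma_1\mu})&\text{near }[-1,z_2]\,.\end{cases}
\end{equation}
These estimates are uniform on neighbourhoods that do not depend on $\mu$, so they may be differentiated.

In particular, $Q(1)=1+O(e^{-\beta\mu})$, $Q'(1)=\mu+O(e^{-\beta\mu})$ and $Q''(1)=O(\mu^2)$. We can therefore choose $k\in\{0,\lceil2\mu\rceil\}$ and $0\leq\alpha=O(e^{-\beta\mu})$ such that
\[G(z):=(1-\alpha)\frac{Q(z)}{Q(1)}+\alpha z^k\]
is the generating function of an index with mean exactly $\mu$. On $[-1,1]$, the function $G-Q$ and its first two derivatives are $O(\mu^2e^{-\beta\mu})$.

We now estimate the even function $D$, using \eqref{Qasy} and $|\chi'|,|\chi''|\leq1$. For $t^2/2\leq\gamma_2$ we have $g(\chi(t))=-t^2/2$, so $D''=O(e^{-\gamma_1\mu})$. As $D(0)=D'(0)=0$, the same bound holds there for $D$, $D/t$ and $(D/t)'$. For $t>\sqrt{2\gamma_2}$ outside the compact set $B:=\{t\geq\tau:\chi(t)\geq z_2\}$, both $D$ and $D'$ are uniformly $O(e^{-\gamma_1\mu})$. On $B$ we have
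\[D=e^{-\gamma_0\mu}e^{-\mu\phi}+O(e^{-\gamma_1\mu})\,,\qquad D'=-e^{-\gamma_0\mu}\mu\phi'e^{-\mu\phi}+O(e^{-\gamma_1\mu})\,,\]
where $\phi:=-\gamma_0-g\circ\chi\geq0$. The zeros of $\phi$ are the points at which $\chi$ attains its maximum over $[\tau,\infty)$. On $B$, \eqref{LY} gives
\[(\log\chi)''(t)=-b-\sum_k\Bigl((t-\sqrt{2a_k})^{-2}+(t+\sqrt{2a_k})^{-2}\Bigr)<0\,.\]
Hence $\phi''>0$ at these zeros, and there are finitely many of them. It follows that $\int_Be^{-2\mu\phi}=O(\mu^{-1/2})$ and $\int_B(\mu\phi')^2e^{-2\mu\phi}=O(\mu^{1/2})$. Altogether, $\sup_\R|D|=O(e^{-\gamma_0\mu})$ and
\[\|D/t\|_2=O(\mu^{-1/4}e^{-\gamma_0\mu})\,,\qquad\|(D/t)'\|_2=O(\mu^{1/4}e^{-\gamma_0\mu})\,.\]
The upper bounds now follow from Lemma \ref{fourier} (b) and (c).
\end{proof}

\begin{cor}\label{smalls}
The conclusions of Theorem \ref{exact} hold for every non-normal $X$ of Lee-Yang type with $\chi(t)\to0$ and $s_0^2<v/4$.
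\end{cor}

\begin{proof}
Choose $\beta\in(\gamma_0,v/8)$. Then $\beta<a_1/2$, so $\psi'\leq2$ on $[-\beta,\infty)$. Let $u=x+iy$ with $x\geq-\beta$ and $y>0$, and suppose that $F(u)$ is real. Then
\[\im\psi(u)=by+\sum_k\arctan\frac y{a_k+x}\in(0,2y]\]
is a multiple of $\pi$, and so $y>1$. As $|F(x+iy)|$ increases in $x$ and in $y$,
\[\log|F(u)|\geq\log|F(-\beta+i)|\geq\psi(-\beta)+\frac12\sum_k\log(1+a_k^{-2})\geq-2\beta+\frac v4>0\,.\]
The case $y<0$ follows by conjugation. This proves \eqref{H}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Corollary \ref{smalls} covers a random sign perturbed by a small normal variable, that is, $\chi(t)=e^{-bt^2/2}\cos(\sqrt{1-b}\,t)$ with small $b>0$. Indeed, $s_0\to0$ and $v\to2/3$ as $b\to0$.
\item We have not determined the power of $\mu$ in $\Delta_\K(\mu)$. Nor do we know whether $\gl=\gu$ for every $X$.
\end{enumerate}
\end{remark}

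\subsection{The uniform case}
In this subsection $X$ is uniform on $[-\sqrt3,\sqrt3]$. Then $F(-s^2/6)=\sin s/s$, and \eqref{LY} holds with $b=0$ and $a_k=\pi^2k^2/6$. The variable $T$ in \eqref{weights} is distributed as the exit time of a three-dimensional Brownian motion from the ball of radius $\sqrt3$ around its starting point (see \cite{BPY}). The following lemma verifies \eqref{H}.

\begin{lemma}\label{sinc}
If $s^2\notin\R$ and $\sin s/s\in[-1,1]$, then $\re s^2\geq\pi^2$.
\end{lemma}

\begin{proof}
By symmetry we may write $s=x+iy$ with $x,y>0$. Suppose that $x^2<y^2+\pi^2$ and $\sin s=zs$ with $z\in[-1,1]$. Then
\[\sinh^2y\leq|\sin s|^2\leq x^2+y^2<2y^2+\pi^2\,.\]
This inequality fails at $y=2.3$, where $\sinh^2y>24$, and $\sinh y/y$ is increasing. Hence $y<2.3$, and $x^2<2.3^2+\pi^2<(5\pi/4)^2$.

Since $s$ is not real, $z\neq0$. Dividing $\sin x\cosh y=zx$ by $\cos x\sinh y=zy$, we get
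\[\frac{\tan x}x=\frac{\tanh y}y\in\Bigl(\frac{\tanh2.3}{2.3},1\Bigr)\subset\Bigl(\frac1\pi,1\Bigr)\,.\]
But $\tan x/x$ exceeds $1$ on $(0,\pi/2)$ and is less than $1/\pi$ on $(\pi/2,5\pi/4)$, a contradiction.
\end{proof}

\begin{theorem}[Best normal approximation by random sums of uniform variables]\label{unif}
Let $X$ be uniform on $[-\sqrt3,\sqrt3]$. Let $x_0=2.7770\ldots$ be the solution in $(0,\pi)$ of
\[\frac{\sin x_0}{x_0}=\max_{x\geq\pi}\frac{\sin x}x=0.12837\ldots\,,\]
and put $\gamma_0:=x_0^2/6=1.2853\ldots$. Then there are absolute constants $c,C>0$ such that, for large $\mu$,
\[c\mu^{-1/2}e^{-\gamma_0\mu}\leq\inf_{E[N]=\mu}d_\W\bigl(\calL(W),N(0,1)\bigr)\leq C\mu^{-1/2}e^{-\gamma_0\mu}\,,\]
and the corresponding infimum for $d_\K$ equals $e^{-\gamma_0\mu+O(\log\mu)}$.
\end{theorem}

\begin{proof}
We have $\chi(t)\to0$ and $s_0=x_0/\sqrt3$. By Lemma \ref{sinc}, \eqref{H} holds for every $\beta\in(\gamma_0,\pi^2/6)$. The claim follows from Theorem \ref{exact}.
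\end{proof}

\end{document}
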